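# Efficient Estimation of Transition Parameters with State-Observation Examples from a Known Design

Claude

*Autonomous unpublished manuscript*

**Keywords:** state-space models, parameter estimation, semiparametric efficiency, kernel mean embeddings

## Abstract

We consider a state-space model whose observation model is available only through $n$ state-observation examples. The transition model has an unknown parameter, to be estimated from $T$ observations, where $T/n\to\tau<\infty$. We assume that the hidden chain is stationary, with a positive, continuous, square-integrable transition density that is smooth in the parameter. The example states are drawn independently from a known distribution, called the design, with respect to which the stationary density is bounded. The observation model needs no density, no smoothness and no bound on dimension. We require only that the parameter would be identifiable, with nonsingular Fisher information, if the observation model were known.

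In this setting we determine the semiparametric efficiency bound, and construct one kernel estimator that attains it for every such observation model. Its asymptotic covariance is at most $1+\kappa\tau$ times the optimal covariance with a known observation model, where $\kappa$ is the supremum of the stationary density with respect to the design. Knowledge of the design cannot be dropped: without it, already for a Gaussian autoregression with binary observations, every estimator can be made to converge arbitrarily slowly.

## 1 Introduction

A state-space model explains observations $y_1,\dots,y_T$ by hidden states $x_1,\dots,x_T$. A *transition model* describes how the state moves, and an *observation model* describes how a state produces an observation. Our knowledge of the two is often very uneven. The motion of a robot can be described with a few parameters, but nobody can write down the distribution of its camera images.

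Kanagawa, Nishiyama, Gretton and Fukumizu (2016) proposed to replace the observation model by *examples* $(X_i,Y_i)$, $i=1,\dots,n$, collected in advance. Their Kernel Monte Carlo Filter combines the examples with a fully specified transition model. The first open problem in their conclusion is to estimate the parameters of that transition model. The hard case arises when the examples do not form a trajectory. They then say nothing about the dynamics, and the parameter $\theta$ must be inferred from the observations, through an observation model that is itself unknown.

One could estimate the observation density and maximize the resulting likelihood. Density estimation requires smoothness, however, and its rates deteriorate with the dimension. This suggests that estimating $\theta$ becomes much harder when the observation model is replaced by examples. We show that asymptotically it costs only a bounded factor, which we determine exactly.

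**Main result.** Suppose that the transition model satisfies the regularity conditions of Section 4.1, and that the $X_i$ are i.i.d. from a known design $q$. Let $\kappa$ be the supremum of the stationary density with respect to $q$. Let $I$ be the Fisher information per observation when the observation model is known. If $\theta$ is identifiable in that case, $I$ is nonsingular, and $T/n\to\tau<\infty$, then our estimator satisfies

$$
\sqrt T(\hat\theta-\theta)\Rightarrow N(0,J^{-1}),\qquad I^{-1}\preceq J^{-1}\preceq(1+\kappa\tau)\,I^{-1}. \tag{1}
$$

No regular estimator has a smaller asymptotic covariance. For example, suppose that $q$ is the stationary distribution and $n=T$. Then complete ignorance of the observation model at most doubles the asymptotic variance, whether the observations are numbers, images or graphs.

The analysis has four parts.

- Independent examples determine the kernel mean of a window of consecutive observations at the rate $n^{-1/2}$, uniformly over the parameter and over all observation models (Section 5.1).
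- The model is locally asymptotically normal at every observation model. This gives the matrix $J$ and the inequalities in (1) (Section 5.2).
- Our estimator attains $J^{-1}$, with tuning that does not depend on the observation model (Section 5.3).
- If the design is unknown, no convergence rate can be guaranteed in general (Section 5.4).

Section 2 reviews related work, and Section 3 gives preliminaries. Section 4 presents the estimator and Section 5 the theory. Section 6 contains examples. Proofs are in the appendices.

## 2 Related work

For parametric observation models, local asymptotic normality and the asymptotics of maximum likelihood are due to Bickel and Ritov (1996) and Bickel et al. (1998) for finite state spaces. Extensions to continuous state spaces include Jensen and Petersen (1999), Douc et al. (2004) and Fuh (2006). All of these impose regularity conditions on an observation density.

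The closest efficiency results with a nonparametric observation model concern *finitely many* hidden states. Hall and Titterington (1984) estimate mixture proportions with training samples from the components. Gassiat et al. (2018) treat multidimensional mixtures, and Moss and Rousseau (2024) treat finite hidden Markov models, both without examples. We take from these works the idea of reaching efficiency through a slowly growing family of features. With finitely many states, quantizing the observations leaves a parametric model. With a continuous state space it leaves an unknown function of the state, so that reduction is not available.

For general state spaces, Gassiat et al. (2020) prove identifiability and consistency when the observation is the state plus unknown noise. To our knowledge, neither an efficiency bound nor an efficient estimator was available for a continuous hidden chain with an unrestricted observation model.

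**Related settings.** For independent data, inference with an auxiliary sample is studied by Chen et al. (2008) and, under label shift, by Lee et al. (2025). Mattila et al. (2017) estimate a finite transition matrix with a known observation model. Aushev et al. (2021) assume that observations can be simulated. An et al. (2022) estimate an observation function when the dynamics are known. The factor $1+T/n$ is familiar from the method of simulated moments (Duffie and Singleton, 1993), where a path of length $n$ is simulated from the complete model at each parameter value. Here no such simulator exists.

**Tools.** Our sums over paths of examples are product-form estimators (Kuntz et al., 2022), computed as in the embedded hidden Markov models of Neal (2003). The use of moments below two for their degenerate parts comes from the theory of U-statistics (Koroljuk and Borovskich, 1994). We also use minimum kernel distance estimation (Briol et al., 2019), regularized moment weighting (Carrasco and Florens, 2000) and kernel control variates (Oates et al., 2017).

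Deriving local asymptotic normality from a complete-data experiment follows Le Cam and Yang (1988). Our localization lemma combines pairs of chains on compact sets, as in Douc et al. (2009), with cluster swapping (Sheffield, 2005). The negative result adapts ideas of Ritov and Bickel (1990) and Robins and Ritov (1997).

## 3 Preliminaries

### 3.1 Kernel means

Let $k_{\mathcal X}$ and $k_{\mathcal Y}$ be bounded measurable positive definite kernels, with separable reproducing kernel Hilbert spaces $\mathcal H_{\mathcal X}$ and $\mathcal H_{\mathcal Y}$. We choose them so that each space is dense in $L^2$ of every probability measure, and so that the constant function $1$ lies in $\mathcal H_{\mathcal Y}$ with norm at most one. Both properties hold for $1+k$ when $k$ is characteristic (Fukumizu et al., 2009), for instance Gaussian. Such kernels exist on every standard Borel space.

A window of $L$ observations has the feature vector

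$$
\Phi(y_{1:L})=k_{\mathcal Y}(\cdot,y_1)\otimes\cdots\otimes k_{\mathcal Y}(\cdot,y_L)\in\mathcal H_{\mathcal Y}^{\otimes L}.
$$

Its expectation is the *kernel mean* of the window. Approximating a product of bounded functions one factor at a time shows that $\mathcal H_{\mathcal Y}^{\otimes L}$ is also dense in every $L^2$ space. Hence the kernel mean determines the law of the window.

### 3.2 Efficiency

Consider laws $\mathbb P_{T,u,h}$, with $(u,h)$ in a linear space, under which the parameter is $\theta+u/\sqrt T$. They are *locally asymptotically normal* if, under $\mathbb P_{T,0,0}$,

$$
\log\frac{d\mathbb P_{T,u,h}}{d\mathbb P_{T,0,0}}=\Delta_T(u,h)-\tfrac12\sigma^2(u,h)+o_p(1),\qquad \Delta_T(u,h)\Rightarrow N(0,\sigma^2(u,h)), \tag{2}
$$

with $\Delta_T$ linear. An estimator is *regular* if $\sqrt T(\hat\theta-\theta)-u$ has the same limit law under every $\mathbb P_{T,u,h}$.

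Suppose that (2) holds and $\inf_h\sigma^2(u,h)=u^\top Ju$ with $J$ nonsingular. Then the limit law of every regular estimator is a convolution of $N(0,J^{-1})$ with another law. Moreover, for subconvex losses, the local asymptotic minimax risk of any estimator is at least the risk of $N(0,J^{-1})$ (van der Vaart and Wellner, 1996, Theorems 3.11.2 and 3.11.5). We call $J^{-1}$ the *efficiency bound*.

## 4 The estimator

### 4.1 Notation and problem setup

The state space $\mathcal X$ is Polish and the observation space $\mathcal Y$ is standard Borel. The parameter set $\Theta\subset\mathbb R^d$ is a compact box. We write $\vartheta$ for a generic parameter and $\theta$ for the true one, which is an interior point.

| Symbol | Meaning |
|---|---|
| $q$ | Design: a known probability measure on $\mathcal X$ |
| $G(x,dy)$ | Observation model: an unknown Markov kernel |
| $\nu(dx,dy)=q(dx)G(x,dy)$ | Law of one example |
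| $P_\vartheta(x,dx')=p_\vartheta(x,x')q(dx')$ | Transition model |
| $\mu_\vartheta(dx)=\pi_\vartheta(x)q(dx)$ | Stationary distribution |
| $r_\vartheta(x,x')=p_\vartheta(x,x')/\pi_\vartheta(x')$ | Transition density with respect to $\mu_\vartheta$ |
| $\kappa=\sup_x\pi_\theta(x)$ | Coverage constant |

The chain $(x_t)_{t\in\mathbb Z}$ is stationary with transition $P_\theta$. Given the chain, the $y_t$ are independent with laws $G(x_t,\cdot)$. The data are $y_{1:T}$ and an independent i.i.d. sample $(X_i,Y_i)_{i\le n}$ from $\nu$. In asymptotic statements, $T\to\infty$ and $\tau_T:=T/n\to\tau\in[0,\infty)$.

**Assumption 1 (transition model and design).**

(a) Each $r_\vartheta$ is positive and continuous, and $\chi:=\sup_\vartheta\iint r_\vartheta^2\,d\mu_\vartheta\, d\mu_\vartheta<\infty$.

(b) Each $\pi_\vartheta$ is positive, and $\bar\kappa:=\sup_{\vartheta,x}\pi_\vartheta(x)<\infty$.

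(c) The functions $\log\pi_\vartheta(x)$ and $\log p_\vartheta(x,x')$ are infinitely differentiable in $\vartheta$. For each multi-index $\alpha\ne0$ and each $k\ge1$,

$$
\sup_{\vartheta'\in\Theta}\mathbf E_{\vartheta'}\sup_{\vartheta\in\Theta}\big(|\partial^\alpha\log\pi_\vartheta(x_0)|+|\partial^\alpha\log p_\vartheta(x_0,x_1)|\big)^k<\infty .
$$

This assumption does not involve $G$. It holds for smooth positive families on compact manifolds or finite sets, with a uniform design. It also holds for smooth families of stable linear autoregressions with nondegenerate Gaussian noise, in any dimension, with a sufficiently wide Gaussian design.

**Assumption 2 (estimability when $G$ is known).** With $G$ fixed, no $\vartheta\ne\theta$ gives the same law of $(y_t)$ as $\theta$. The Fisher information rate $I$, defined in (8) below, is nonsingular.

### 4.2 Algorithm

Fix a window length $L$ and a regularization constant $\varepsilon>0$. Discarding fewer than $L$ examples, we may assume that $b=n/L$ is an integer.

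**1. Embedding step.** We first estimate $m(\vartheta)=\mathbf E_{\vartheta,G}\Phi(y_{1:L})$. The density of $x_{1:L}$ with respect to $q^{\otimes L}$ is

$$
w_\vartheta(x_{1:L})=\pi_\vartheta(x_1)\prod_{l=2}^Lp_\vartheta(x_{l-1},x_l).
$$

Split the example indices into folds $N_1,\dots,N_L$ of size $b$, numbered modulo $L$, and let $\mathcal N_c=N_{c+1}\times\cdots\times N_{c+L}$. Each $\mathbf i\in\mathcal N_c$ is treated as a weighted path:

$$
\psi_\vartheta(\mathbf i)=w_\vartheta(X_{i_1},\dots,X_{i_L})\,\Phi(Y_{i_1},\dots,Y_{i_L}),\qquad
\hat m(\vartheta)=\frac1{Lb^L}\sum_{c=1}^L\sum_{\mathbf i\in\mathcal N_c}\psi_\vartheta(\mathbf i). \tag{3}
$$

This estimator is unbiased for every $G$.

**2. Matching step.** Put $Z_t=\Phi(y_{t:t+L-1})$ for $t\le T':=T-L+1$, and let $\bar Z$ be their average. The preliminary estimator is

$$
\tilde\theta\in\arg\min_{\vartheta\in\Theta}\|\bar Z-\hat m(\vartheta)\|. \tag{4}
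$$

**3. Correction step.** In $\mathcal F=\mathcal H_{\mathcal Y}^{\otimes L}\oplus\mathcal H_{\mathcal X}$, define the residual

$$
M(\vartheta)=\Big(\bar Z-\hat m(\vartheta),\ \ \frac1n\sum_{i=1}^nk_{\mathcal X}(\cdot,X_i)-\int k_{\mathcal X}(\cdot,x)\,q(dx)\Big).
$$

The second component is a control variate. We weight $M$ by an estimate of its inverse covariance. For the observations, let

$$
\hat C_k=\frac1{T'-k}\sum_{t=1}^{T'-k}Z_t\otimes Z_{t+k}-\bar Z\otimes\bar Z,\qquad
\hat\Sigma=\hat C_0+\sum_{1\le k\le\log^2T}(\hat C_k+\hat C_k^*).
$$

For each example $e$, collect the paths that pass through it:

$$
\hat\varphi_e(\vartheta)=\frac1{b^{L-1}}\sum_{c=1}^L\ \sum_{\mathbf i\in\mathcal N_c:\ e\in\mathbf i}\psi_\vartheta(\mathbf i).
$$

Let $\check\varphi_e$ be the projection of $\hat\varphi_e(\tilde\theta)$ onto the centered ball of radius $L\bar\kappa\sup\|\Phi\|$. Let $\hat\Gamma$ be the empirical covariance operator of the $n$ vectors $(-\check\varphi_e,k_{\mathcal X}(\cdot,X_e))$. Set

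$$
\hat\Omega=(\hat\Sigma\oplus0)+\tau_T\hat\Gamma+\varepsilon\,\mathrm{Id}. \tag{5}
$$

> **Algorithm 1.**
>
> **Input:** the examples, $y_{1:T}$, $L$, $\varepsilon$.
>
> 1. Compute $\tilde\theta$ by (3) and (4).
> 2. Compute $\hat\Omega$ by (5), and $\hat D\leftarrow(\nabla\hat m(\tilde\theta),0):\mathbb R^d\to\mathcal F$.
> 3. $\hat J\leftarrow\hat D^*\hat\Omega^{-1}\hat D$.
> 4. $\hat\theta\leftarrow\tilde\theta+\hat J^{-1}\hat D^*\hat\Omega^{-1}M(\tilde\theta)$.
>
> **Output:** $\hat\theta$ and $\hat J$. If an inverse does not exist, return $\tilde\theta$ and the identity matrix.

### 4.3 Discussion

**Computation.** The paths in (3) need not be enumerated. For each $c$, the contribution to $\langle\hat m(\vartheta),Z_t\rangle$ is computed by the recursion

$$
a_l(i)=\frac{k_{\mathcal Y}(Y_i,y_{t+l-1})}{b}\sum_{i'\in N_{c+l-1}}a_{l-1}(i')\,p_\vartheta(X_{i'},X_i),\qquad i\in N_{c+l}.
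$$

This is an unnormalized filter supported on the examples. Inner products between two path sums follow from the same recursion on pairs of indices. Given the kernel integrals under $q$, each evaluation of the objective in (4) takes polynomial time, and so does the correction step.

**Requirements.** Unlike the Kernel Monte Carlo Filter, Algorithm 1 evaluates the transition and stationary densities and their derivatives. It also uses the design. Section 5.4 shows that this last requirement cannot be removed in general.

## 5 Theoretical analysis

### 5.1 Error bound for the embedding step

Define the vector-valued function

$$
\varphi(x,y)=\pi_\theta(x)\sum_{l=1}^L\mathbf E_\theta[\Phi(y_{1:L})\mid x_l=x,\ y_l=y].
$$

**Theorem 1.** *Under Assumption 1 there is a constant $C$, independent of $G$, $n$ and $L$, such that*

$$
\mathbf E\sup_{\vartheta\in\Theta}\|\partial^\alpha\hat m(\vartheta)-\partial^\alpha m(\vartheta)\|\le \frac{C^L}{\sqrt n}\qquad(|\alpha|\le2), \tag{6}
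$$

$$
\mathbf E\Big\|\hat m(\theta)-m(\theta)-\frac1n\sum_{i=1}^n\Big(\varphi(X_i,Y_i)-\int\varphi\,d\nu\Big)\Big\|\le\frac{C^L}{n}. \tag{7}
$$

The proof is in Appendix A. A variance calculation would not suffice, because the path weights can have infinite variance even for a scalar Gaussian autoregression. We use a different moment for each order of interaction between the examples.

### 5.2 The efficiency bound

Call a square-integrable function of finitely many $(x_t,y_t)$ *local*, and write $f_t$ for its shift by $t$. Under the true law, define the long-run covariance

$$
[f,g]=\sum_{t\in\mathbb Z}\operatorname{Cov}(f,g_t),\qquad\|f\|_*^2=[f,f].
$$

The series converges by Appendix B.1. Identifying functions at distance zero and completing gives a Hilbert space $\mathcal S$. Let $\mathcal O\subset\mathcal S$ be the closure of the local functions of the observations alone, and let $\Pi$ be the orthogonal projection onto $\mathcal O$.

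The score of the hidden chain is $s=\nabla\log p_\theta(x_{-1},x_0)$. Its observable part is $\ell=\Pi s\in\mathcal O^d$. Perturbations of the observation model are described by

$$
\mathcal T=\Big\{h\in L^2(\nu):\int h(x,y)\,G(x,dy)=0\Big\},\qquad B:\mathcal T\to\mathcal O,\quad Bh=\Pi\,h(x_0,y_0).
$$

Define the $d\times d$ matrices

$$
I=[\ell,\ell^\top],\qquad J=\big[\ell,\ (\mathrm{Id}+\tau BB^*)^{-1}\ell^\top\big]. \tag{8}
$$

Appendix B.3 shows that $I$ is the limit of $T^{-1}$ times the Fisher information of $y_{1:T}$ when $G$ is known.

For $u\in\mathbb R^d$ and bounded $h\in\mathcal T$, let $\mathbb P_{T,u,h}$ be the law of the data under the parameter $\theta+u/\sqrt T$ and the observation model $(1+\sqrt T\,h(x,y)/n)\,G(x,dy)$.

**Theorem 2.** *Suppose that Assumption 1 holds, $G$ is any Markov kernel, and $T/n\to\tau\in[0,\infty)$. Then (2) holds with*

$$
\sigma^2(u,h)=\|u^\top\ell+\tau Bh\|_*^2+\tau\|h\|_{L^2(\nu)}^2,\qquad\inf_h\sigma^2(u,h)=u^\top Ju. \tag{9}
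$$

*Furthermore,*

$$
(1+\kappa\tau)^{-1}I\preceq J\preceq I. \tag{10}
$$

*In particular, $J$ is nonsingular exactly when $I$ is, and in that case $J^{-1}$ is the efficiency bound.*

The proof is in Appendix B. The main difficulty is to show that averages over finite windows capture all the local information, although nothing is assumed about $G$. Note that the factor in (10) involves neither the dimensions nor the mixing time of the chain.

### 5.3 Efficiency of the overall procedure

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and $T/n\to\tau\in[0,\infty)$. Run Algorithm 1 with kernels as in Section 3.1 and any sequences satisfying*

$$
L\to\infty,\qquad\varepsilon\to0,\qquad L+\log(1/\varepsilon)=o(\log T).
$$

*Then $\hat\theta$ is regular, $\sqrt T(\hat\theta-\theta)\Rightarrow N(0,J^{-1})$, and $\hat J\to J$ in probability.*

The proof is in Appendix C. Theorems 2 and 3 give (1). They also give asymptotic confidence regions, since $T(\hat\theta-\theta)^\top\hat J(\hat\theta-\theta)\Rightarrow\chi_d^2$.

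The choice $L=\lceil\sqrt{\log T}\rceil$ and $\varepsilon=1/\log T$ works for all observation models at once. No smoothness is needed because $M(\theta)$ is exactly centered for every $L$. The kernels affect only the variance, so they may approximate the optimal weights arbitrarily slowly. The convergence holds at each $G$ and along its local alternatives. We do not claim that it is uniform over $G$.

### 5.4 Role of the design

Consider the model

$$
x_t-\theta=\tfrac12(x_{t-1}-\theta)+\tfrac{\sqrt3}2v_t,\qquad v_t\sim N(0,1),\qquad\Theta=[-1,1]. \tag{11}
$$

The observations are binary, with $G(x,\{1\})=g(x)\in[1/4,3/4]$. The design is $q=fq_0$, where $q_0=N(0,4)$ and $f$ is a probability density with values in $[1/2,2]$. Take $n=T$.

**Theorem 4.** *In this model, let $\hat\theta_T$ be any sequence of estimators that does not use $f$, and let $\delta_T\to0$. There are fixed $\theta$, $f$ and $g$, satisfying Assumptions 1 and 2, such that*

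$$
\limsup_{T\to\infty}\mathbb P(|\hat\theta_T-\theta|>\delta_T)\ge1/3.
$$

The proof is in Appendix D. If $f$ is revealed, Theorem 3 gives the rate $T^{-1/2}$ for the same triple. Thus good coverage of the state space is not enough for parameter estimation. One should also record the distribution from which the example states were drawn.

## 6 Examples

**Stochastic volatility.** Let $x_t=ax_{t-1}+\varsigma v_t$, with $(a,\varsigma)$ in a compact box in $(0,1)\times(0,\infty)$, and use a sufficiently wide Gaussian design. Models 1a, 2a and 3a of Kanagawa et al. (2016) combine this transition with additive noise or stochastic volatility observations. In each, some square-integrable function of $y_t$ has conditional mean $x_t$. The observations therefore determine the autocovariances of the state at lags one and two. These determine $(a,\varsigma)$ with a nonsingular Jacobian, so Theorem 3 applies.

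**Noise-free observations.** If $y_t$ is a measurable function of $x_t$, then $\mathcal T=\{0\}$ and $J=I$. Under Assumptions 1 and 2, ignorance of this function costs nothing asymptotically, even if it is discontinuous and not invertible.

**Linear Gaussian observations.** Let $x_t=\theta x_{t-1}+\sqrt{1-\theta^2}\,v_t$, $y_t=x_t+e_t$ and $q=N(0,1)$, with standard Gaussian noises. The projections onto Wiener chaoses preserve $\mathcal O$, so they commute with $\Pi$. Hence (9) splits according to Hermite degree.

Since $s$ has degree two, the infimum in (9) is attained in the span of $xe$ and $e^2-1$, where $e=y-x$. These are the scores for an unknown gain and an unknown noise level. Algorithm 1 therefore attains the bound of the parametric model in which only those two features of the observation model are unknown.

**Sharpness of the factor.** Let the states be independent signs with mean $\theta$, let $q$ be uniform, and let $y_t$ be a sign with conditional mean $\beta x_t$. At $\theta=0$ we have $\kappa=1$, $\ell=\beta y_0$ and $BB^*y_0=(1-\beta^2)y_0$. Thus $I/J=1+\tau(1-\beta^2)$, which tends to $1+\kappa\tau$ as $\beta\to0$.

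## 7 Conclusions and future work

For regular transition models and a known random design, state-observation examples can replace the likelihood in parameter estimation. We determined the exact asymptotic cost of this replacement, bounded it by $1+\kappa\tau$, and attained it with a kernel estimator.

Several cases remain open. When $T/n\to\infty$, Theorem 3 can be applied to a part of the observation sequence and gives the rate $n^{-1/2}$, but we make no optimality claim in that regime. Our proofs do not cover control inputs, singular transitions, or transitions available only through simulation. We have not studied finite-sample performance numerically.

## Appendix A. Proof of Theorem 1

Constants $C$ may change from line to line. In this appendix they do not depend on $G$, $n$ or $L$.

**Derivatives.** For a smooth Hilbert-valued function on the box $\Theta$, the fundamental theorem of calculus in each coordinate gives

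$$
\sup_\Theta\|f\|\le C\sum_{\gamma\in\{0,1\}^d}\int_\Theta\|\partial^\gamma f\|\,d\vartheta. \tag{A1}
$$

Write $\partial^\alpha w_\vartheta=w_\vartheta\beta_\alpha$. Here $\beta_\alpha$ is a polynomial in derivatives of $\log w_\vartheta$, each of which is a sum of $L$ terms. Assumption 1(c) gives $\mathbf E_\vartheta\beta_\alpha^4\le C^L$ for $|\alpha|\le d+4$. By (A1),

$$
\int\sup_\vartheta|\partial^\alpha w_\vartheta|\,dq^{\otimes L}\le C^L\qquad(|\alpha|\le d+2). \tag{A2}
$$

This justifies differentiation under the integrals below.

**Moments of marginals.** Fix $\vartheta$, and regard $\psi=w\Phi$ as a function of $L$ independent examples. For $S\subset\{1,\dots,L\}$, let $w_S$ be the density of $x_S$ with respect to $q^{\otimes S}$. Conditioning on the examples in $S$ gives

$$
\mathbf E_{\nu^{\otimes L}}[\partial^\alpha\psi\mid S]=w_S\,\mathbf E_\vartheta[\beta_\alpha\Phi\mid x_S,y_S]. \tag{A3}
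$$

Let $k=|S|$. If $k=1$, then $w_S\le\bar\kappa$. If $k\ge2$, then $w_S$ is a product of $k$ factors $\pi$ and $k-1$ factors $r^{(j)}$, where $r^{(j)}$ is the density of $P^j$ with respect to $\mu$. In terms of Hilbert–Schmidt norms on $L^2(\mu)$,

$$
\mathbf E_\vartheta\, r^{(j)}(x_0,x_j)=\|P^j\|_{\rm HS}^2\le\|P\|_{\rm HS}^2\le\chi.
$$

Hölder's inequality therefore gives $\mathbf E_\vartheta w_S^{1/(k-1)}\le\bar\kappa^2\chi$.

The $p$-th moment of (A3) under $\nu^{\otimes L}$ is at most $\sup\|\Phi\|^p\,\mathbf E_\vartheta[w_S^{p-1}|\beta_\alpha|^p]$. Consequently,

$$
\big\|\mathbf E[\psi\mid S]\big\|_{k/(k-1)}\le C^L\quad(k\ge2),\qquad
\big\|\mathbf E[\partial^\alpha\psi\mid S]\big\|_{2k/(2k-1)}\le C^L\quad(k\ge1). \tag{A4}
$$

For $k\ge2$, the second bound uses the Cauchy–Schwarz inequality and $2/(2k-1)\le1/(k-1)$.

**Hoeffding decomposition.** Write $\psi=\sum_S\psi_S$, where $\psi_S=\prod_{l\in S}(\mathrm{Id}-\mathbf E_l)\,\mathbf E[\psi\mid S]$ and $\mathbf E_l$ integrates out coordinate $l$. Then $\psi_S$ is centered in each of its arguments, and $\|\psi_S\|_p\le2^k\|\mathbf E[\psi\mid S]\|_p$.

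For independent centered Hilbert-valued variables and $1\le p\le2$, symmetrization gives $\|\sum_i\zeta_i\|_p\le2(\sum_i\|\zeta_i\|_p^p)^{1/p}$. Apply this conditionally, one fold at a time. Averaging $\psi_S$ over $j$ of its arguments, each in its own fold, yields an $L^p$ norm of at most

$$
4^k\,b^{-j(1-1/p)}\,\|\mathbf E[\psi\mid S]\|_p. \tag{A5}
$$

The same holds for $\partial^\alpha\psi$.

Take $j=k$ and $p=2k/(2k-1)$. Each nonempty $S$ contributes at most $C^Lb^{-1/2}$. Summing over $S$ and applying (A1) proves (6).

Now take $\vartheta=\theta$. The empty set contributes $m(\theta)$. As $c$ varies, each example occupies each position once, so the singletons contribute the linear term in (7). For $k\ge2$, take $j=k$ and $p=k/(k-1)$. Each such $S$ contributes at most $C^L/b$. This proves (7). ∎

**Individual examples.** We shall also need

$$
\mathbf E\|\hat\varphi_e(\theta)-\varphi(X_e,Y_e)\|\le C^Ln^{-1/2},\qquad\mathbf E\sup_\vartheta\|\nabla\hat\varphi_e(\vartheta)\|\le C^L. \tag{A6}
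$$

The second bound follows from (A2). For the first, suppose that $e$ occupies position $l$. The sets $\emptyset$ and $\{l\}$ together give the $l$-th term of $\varphi(X_e,Y_e)$. Nonempty sets that omit $l$ contribute at most $C^Lb^{-1/2}$, as above. For the remaining sets, (A5) with $j=k-1$ and $p=k/(k-1)$ gives $C^Lb^{-(k-1)/k}\le C^Lb^{-1/2}$.

## Appendix B. Proof of Theorem 2

We work at the true parameter and omit it from the notation.

### B.1 Basic facts

The operator $P$ is compact on $L^2(\mu)$, so its norm $\rho$ on centered functions is attained. Since $r>0$, equality in Jensen's inequality $\|Pf\|_2\le\|f\|_2$ forces $f$ to be constant. Thus $\rho<1$. By the Markov property, a function of times $\le0$ and a function of times $\ge k$ have correlation at most $\rho^k$ in absolute value.

Put $\mathbb G_Tf=T^{-1/2}\sum_{t=1}^T(f_t-\mathbf Ef)$. If $f$ depends on $j$ consecutive times, summing covariances gives

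$$
\mathbf E(\mathbb G_Tf)^2\le Cj\|f\|_2^2,\qquad\big|\mathbf E(\mathbb G_Tf)^2-\|f\|_*^2\big|\le Cj^2\|f\|_2^2/T. \tag{B1}
$$

The first bound extends coordinatewise to Hilbert-valued $f$. A stationary square-integrable sequence whose maximal correlations decay geometrically satisfies the central limit theorem (Ibragimov, 1975). Hence $\mathbb G_Tf\Rightarrow N(0,\|f\|_*^2)$ for each fixed local $f$.

By (A2), we may differentiate $\int p_\vartheta(x,x')q(dx')=1$ twice for almost every $x$. It follows that the $s_t$ are martingale differences and that $\mathbf E\nabla^2\log p=-\mathbf Ess^\top$.

For $h\in\mathcal T$, the variables $h(x_t,y_t)$ are independent and centered given the hidden chain. Therefore

$$
\|Bh\|_*^2\le\|h(x_0,y_0)\|_*^2=\int h^2\pi\,d\nu\le\kappa\|h\|^2_{L^2(\nu)}. \tag{B2}
$$

For a bounded function $F(y_{1:L})$, put

$$
\varphi_F(x,y)=\pi(x)\sum_{l=1}^L\mathbf E[F\mid x_l=x,y_l=y],\qquad G\varphi_F(x)=\int\varphi_F(x,y)G(x,dy).
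$$

Then

$$
\nabla_\theta\mathbf E_\theta F=[F,\ell],\qquad B^*F=\varphi_F-G\varphi_F. \tag{B3}
$$

For the first identity, differentiate the law of $x_{-j:L}$ to obtain $\nabla\mathbf EF=\mathbf E[F(\nabla\log\pi(x_{-j})+\sum_{t=-j+1}^Ls_t)]$. The first term is $O(\rho^j)$, and $\operatorname{Cov}(F,s_t)=0$ for $t>L$. Letting $j\to\infty$ gives $[F,s]=[F,\ell]$. The second identity follows from $[F,Bh]=\sum_{l=1}^L\mathbf E[Fh(x_l,y_l)]=\int\varphi_Fh\,d\nu$.

### B.2 Localization

Let $\mathcal A_j=\sigma(y_{-j:j})$ and $\mathcal A_j^+=\mathcal A_j\vee\sigma((x_t,y_t):|t|\ge j)$.

**Lemma B1.** *There are $C,c>0$ such that, for every $G$, every $\xi=\xi(x_{-1},x_0,y_0)\in L^4$, and every $\sigma$-field $\mathcal A$ with $\mathcal A_j\subset\mathcal A\subset\mathcal A_j^+$,*

$$
\|\mathbf E[\xi\mid\mathcal A]-\mathbf E[\xi\mid\mathcal A_j]\|_2\le Ce^{-cj}\|\xi\|_4.
$$

*Proof.* Conditional expectation is a contraction, so it suffices to treat $\mathcal A=\mathcal A_j^+$. We may assume $j\ge4$. Write $y=y_{-j:j}$. By the Markov property, $\mathbf E[\xi\mid\mathcal A_j^+]=g(y,x_{-j},x_j)$ for some function $g$.

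Let $x'$ be a conditionally independent copy of $x=x_{-j:j}$ given $y$. Put $\xi'=\xi(x'_{-1},x'_0,y_0)$ and $V=g(y,x_{-j},x_j)-g(y,x'_{-j},x'_j)$. Then

$$
2\|\mathbf E[\xi\mid\mathcal A_j^+]-\mathbf E[\xi\mid\mathcal A_j]\|_2^2=\mathbf EV^2=\mathbf E[V(\xi-\xi')]. \tag{B4}
$$

*The two paths as a chain of signs.* Let $R(dx\mid y_0)$ be the conditional law of $x_0$ given $y_0$. The joint law of $(x,y)$ has density $\prod_tr(x_t,x_{t+1})$ with respect to independent copies of $(x_0,y_0)$. Hence the law of $x$ given $y$ is proportional to $\prod_tr(x_t,x_{t+1})\prod_tR(dx_t\mid y_t)$. This does not require an observation density.

Fix a Borel total order on $\mathcal X$. Let $a_t$ and $b_t$ be the smaller and the larger of $x_t,x'_t$. Let $\omega_t=\pm1$ record which path takes the smaller value, using a fair coin in case of a tie. Under the product measure $\prod_tR(\cdot\mid y_t)^{\otimes2}$, the signs are independent and uniform given $(a,b)$. Under the actual law, the bond $(t,t+1)$ multiplies their weight by

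$$
\begin{cases}r(a_t,a_{t+1})\,r(b_t,b_{t+1})&\text{if }\eta_t:=\omega_t\omega_{t+1}=1,\\ r(a_t,b_{t+1})\,r(b_t,a_{t+1})&\text{if }\eta_t=-1.\end{cases}
$$

Thus $\omega_{-j}$ and the $\eta_t$ are independent given $(y,a,b)$.

*Swapping a segment.* Fix a compact set $K$, and call a bond *good* if its four states lie in $K$. Since $r$ is positive and continuous, there is $\gamma=\gamma(K)\in(0,1)$ such that on a good bond each value of $\eta_t$ has conditional probability at least $\gamma/2$. We may therefore generate $\eta_t$ on good bonds, independently, as follows. With probability $\gamma$, declare a *cut* and use a fair coin. Otherwise use the residual distribution.

Let $E$ be the event that there is a cut with $t\le-2$ and a cut with $t\ge0$. On $E$, reverse the coins at the first and the last cut. This preserves the conditional law. It exchanges $x$ and $x'$ on a segment that contains $-1$ and $0$ but neither endpoint. So it fixes $V$ and changes the sign of $\xi-\xi'$. The contribution of $E$ to the last expectation in (B4) is therefore zero, and Hölder's inequality gives

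$$
\|V\|_2\le2\|\xi\|_4\,\mathbb P(E^c)^{1/4}.
$$

*Cuts are likely.* Put $\delta=\|1_{K^c}P\|_{\rm HS}$. By tightness of $\mu$, we can make $\delta$ arbitrarily small. The probability that the chain lies outside $K$ at $k$ specified times is at most $\delta^{k-1}$. Hence it lies outside $K$ at $j/16$ or more times in $[-j,j]$ with probability at most $2^{2j+1}\delta^{\lceil j/16\rceil-1}$. For a suitable $K$ this is at most $Ce^{-j}$.

The same bound holds for $x'$, whose unconditional law equals that of $x$. Outside these two events, fewer than $j/4$ bonds fail to be good, so each side has at least $j/2$ good bonds. Thus $\mathbb P(E^c)\le Ce^{-j}+2(1-\gamma)^{j/2}$. ∎

### B.3 Conditional scores

Fix $u$ and a bounded $h\in\mathcal T$, and put $\xi=u^\top s+\tau h(x_0,y_0)$. The $\xi_t$ are martingale differences, so $\mathbf E(\mathbb G_T\xi)^2=\mathbf E\xi^2=\|\xi\|_*^2$.

Let $\xi^{(j)}=\mathbf E[\xi\mid\mathcal A_j]$ and $\bar\xi=\mathbf E[\xi\mid(y_t)_{t\in\mathbb Z}]$. Apply Lemma B1 and (B1) to the local increments $\xi^{(j+1)}-\xi^{(j)}$. This shows that $\xi^{(j)}$ is Cauchy in $\mathcal O$ and that

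$$
\sup_T\|\mathbb G_T(\bar\xi-\xi^{(j)})\|_2\to0\qquad(j\to\infty). \tag{B5}
$$

For a local function $F$ of the observations, $\operatorname{Cov}(\mathbb G_T\xi,\mathbb G_TF)=\operatorname{Cov}(\mathbb G_T\bar\xi,\mathbb G_TF)$. Hence $[\xi,F]=\lim_j[\xi^{(j)},F]$, and the limit of $\xi^{(j)}$ is $\Pi\xi$.

Let $\mathcal A$ be either $\sigma(y_{1:T})$ or $\sigma(y_{1:T},x_0,x_T)$. Apply Lemma B1 at each time $t$, with $j=\min(t-1,T-t)$, and sum the errors. In both cases,

$$
\|\mathbf E[\mathbb G_T\xi\mid\mathcal A]-\mathbb G_T\bar\xi\|_2\le CT^{-1/2}. \tag{B6}
$$

Both conditional expectations therefore have second moments tending to $\|\Pi\xi\|_*^2$. Moreover,

$$
U_T:=\mathbf E[\mathbb G_T\xi\mid y_{1:T}]\Rightarrow N(0,\|\Pi\xi\|_*^2).
$$

The score of $y_{1:T}$ with known $G$ is $\mathbf E[\nabla\log\pi(x_0)+\sum_ts_t\mid y_{1:T}]$. So the case $h=0$ shows that $I$ is the Fisher information rate.

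### B.4 A conditional central limit theorem

Put $v=\|\xi\|_*^2-\|\Pi\xi\|_*^2$. We claim that for each real $z$,

$$
\mathbf E\big[e^{iz(\mathbb G_T\xi-U_T)}\mid y_{1:T}\big]\to e^{-z^2v/2}\quad\text{in }L^1. \tag{B7}
$$

Fix a block length $k$. Let $\mathcal B$ be generated by $y_{1:T}$ and the states $x_0,x_k,x_{2k},\dots$ up to time $T$. Given $\mathcal B$, the blocks are independent. Apart from a negligible last block,

$$
\mathbb G_T\xi-\mathbf E[\mathbb G_T\xi\mid\mathcal B]=T^{-1/2}\sum_{a\le T/k}\zeta_a.
$$

Here $\zeta_a$ is the sum of $\xi_t$ over block $a$, centered given the observations and the two end states of that block.

The $\zeta_a$ are stationary and square integrable. By the ergodic theorem, the conditional variance of the right side tends to $v_k=\mathbf E\zeta_1^2/k$. The conditional Lindeberg sum has expectation at most $\mathbf E[\zeta_1^2;|\zeta_1|>\delta\sqrt T]$, which tends to zero for each $\delta>0$. The characteristic function given $\mathcal B$ therefore tends to $e^{-z^2v_k/2}$ in $L^1$.

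By Section B.3, applied to one block, $v_k\to v$ as $k\to\infty$. By Pythagoras' theorem,

$$
\lim_{T\to\infty}\|\mathbf E[\mathbb G_T\xi\mid\mathcal B]-U_T\|_2^2=v-v_k.
$$

Conditioning on $y_{1:T}$, and letting first $T$ and then $k$ tend to infinity, proves (B7).

### B.5 Likelihood ratios

Let $\Lambda_T$ be the likelihood ratio of the complete path $(x_{0:T},y_{1:T})$ under the alternative $(u,h)$. A Taylor expansion, Assumption 1(c) and the ergodic theorem give

$$
\log\Lambda_T=\mathbb G_T\xi-\tfrac12\|\xi\|_*^2+o_p(1).
$$

Both $\Lambda_T$ and its limit in law have mean one, so $\Lambda_T$ is uniformly integrable.

The function $f_A(z)=\min(A,e^{z-\|\xi\|_*^2/2})$ is bounded and Lipschitz. Hence (B7) gives

$$
\mathbf E[\min(A,\Lambda_T)\mid y_{1:T}]=\int f_A(U_T+z)\,N(0,v)(dz)+o_p(1).
$$

Let $A\to\infty$, using uniform integrability on the left and tightness of $U_T$ on the right. The likelihood ratio of the observations is thus

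$$
\mathbf E[\Lambda_T\mid y_{1:T}]=\exp\big(U_T-\tfrac12\|\Pi\xi\|_*^2\big)+o_p(1).
$$

The examples are independent of the observations. Their log likelihood ratio is $(\sqrt T/n)\sum_ih(X_i,Y_i)-\frac\tau2\|h\|_{L^2(\nu)}^2+o_p(1)$. Since $\Pi\xi=u^\top\ell+\tau Bh$, we obtain (2) with the stated $\sigma^2$ and

$$
\Delta_T(u,h)=U_T+\frac{\sqrt T}n\sum_{i=1}^nh(X_i,Y_i). \tag{B8}
$$

Put $F_u=(\mathrm{Id}+\tau BB^*)^{-1}u^\top\ell$. The quadratic $\sigma^2(u,\cdot)$ is minimized over $\mathcal T$ at $h=-B^*F_u$, with value $[F_u,u^\top\ell]=u^\top Ju$. Bounded functions are dense in $\mathcal T$, which proves (9).

By (B2), $\mathrm{Id}\preceq\mathrm{Id}+\tau BB^*\preceq(1+\kappa\tau)\mathrm{Id}$, which proves (10). The last assertion follows from Section 3.2, where we take $h=0$ if $\tau=0$. ∎

## Appendix C. Proof of Theorem 3

Write $\tilde O(a_T)$ for a quantity that is $O_p(a_TT^\delta)$ for every $\delta>0$. Both $C^L$ and $1/\varepsilon$ are $\tilde O(1)$, and $1/n=O(1/T)$.

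**The preliminary estimator.** Write $m_L$ to display the window length. The map $F\mapsto F\otimes1$ does not increase the kernel norm, so $\|m_L(\vartheta)-m_L(\theta)\|$ is nondecreasing in $L$.

By (B1) and Section 3.1, $\bigcup_L\mathcal H_{\mathcal Y}^{\otimes L}$ is dense in $\mathcal O$. Since $I$ is nonsingular, this union contains $F_1,\dots,F_d$ for which the matrix $([F_i,\ell_j])$ is invertible. By (B3), $\nabla m_{L_0}(\theta)$ is injective for some $L_0$. This gives, for $\vartheta$ in an open neighborhood of $\theta$,

$$
\|m_L(\vartheta)-m_L(\theta)\|\ge c|\vartheta-\theta|\qquad(L\ge L_0). \tag{C1}
$$

By identifiability, the increasing open sets $\{\vartheta:m_L(\vartheta)\ne m_L(\theta)\}$ cover the compact complement of this neighborhood. After enlarging $L_0$ and reducing $c$, (C1) holds on all of $\Theta$. Now (4), (6) and (B1) give

$$
c|\tilde\theta-\theta|\le2\|\bar Z-m(\theta)\|+2\sup_\Theta\|\hat m-m\|=\tilde O(T^{-1/2}).
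$$

**Linearization.** Let $M_0$ be $M(\theta)$ with $\hat m(\theta)$ replaced by its linear approximation in (7). Then $M(\theta)=M_0+\tilde O(T^{-1})$ and $M_0=\tilde O(T^{-1/2})$.

Let $\Sigma$ be the long-run covariance operator of $Z_t$, and let $\Gamma$ be the covariance operator of $(-\varphi(X,Y),k_{\mathcal X}(\cdot,X))$. Define

$$
D=(\nabla m(\theta),0),\qquad\Omega_T=(\Sigma\oplus0)+\tau_T\Gamma+\varepsilon\,\mathrm{Id},\qquad J_T=D^*\Omega_T^{-1}D.
$$

The following errors are all $\tilde O(T^{-1/2})$ in operator norm.

- $\hat D-D$, by (6), (A2) and the rate of $\tilde\theta$.
- $\hat\Sigma-\Sigma$. Apply (B1) to each lag. The omitted lags contribute at most $C^L\rho^{\log^2T-L}$.
- $\hat\Gamma-\Gamma$. The clipping ball contains all values of $\varphi$, so (A6) gives $n^{-1}\sum_e\|\check\varphi_e-\varphi(X_e,Y_e)\|=\tilde O(T^{-1/2})$. All vectors involved are bounded by $C^L$, and the ideal vectors are i.i.d.

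Since $\Omega_T\succeq\varepsilon\,\mathrm{Id}$, the errors $\hat\Omega^{-1}-\Omega_T^{-1}$ and $\hat J-J_T$ are also $\tilde O(T^{-1/2})$. A Taylor expansion at $\tilde\theta$ gives $M(\tilde\theta)+\hat D(\tilde\theta-\theta)=M(\theta)+\tilde O(T^{-1})$. Whenever the inverses in Algorithm 1 exist, we therefore have

$$
\hat J\sqrt T(\hat\theta-\theta)=\sqrt T\,D^*\Omega_T^{-1}M_0+o_p(1). \tag{C2}
$$

**Convergence of the weights.** Fix $z\in\mathbb R^d$. Put $A_T=\mathrm{Id}+\tau_TBB^*$ and $F_{z,T}=A_T^{-1}z^\top\ell$. Then $F_{z,T}\to F_z$ in $\mathcal O$, with $F_z$ as in Section B.5.

For $f=(F,g)\in\mathcal F$, (B3) gives $\langle f,Dz\rangle=[F,z^\top\ell]$. It also gives $\varphi_F-g=B^*F+(G\varphi_F-g)$, where the two terms are uncorrelated under $\nu$. Hence

$$
\langle f,\Omega_Tf\rangle=[F,A_TF]+\tau_T\operatorname{Var}_q(G\varphi_F-g)+\varepsilon\|f\|_{\mathcal F}^2.
$$

Completing the square,

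$$
2\langle f,Dz\rangle-\langle f,\Omega_Tf\rangle=[F_{z,T},z^\top\ell]-\mathcal E_T(f), \tag{C3}
$$

where

$$
\mathcal E_T(f)=[F-F_{z,T},A_T(F-F_{z,T})]+\tau_T\operatorname{Var}_q(G\varphi_F-g)+\varepsilon\|f\|_{\mathcal F}^2.
$$

The left side of (C3) is maximized by $f_T=(F_T,g_T)=\Omega_T^{-1}Dz$, with value $z^\top J_Tz$.

We claim that $\mathcal E_T(f_T)\to0$. Choose a fixed $F\in\mathcal H_{\mathcal Y}^{\otimes L_1}$ arbitrarily close to $F_z$ in $\mathcal O$. Subtract a constant so that $\mathbf EF=0$, and extend $F$ to length $L$ by tensoring with $1$. Its kernel norm stays bounded. Each position $l>L_1$ adds the term $\pi(x)\mathbf E[F\mid x_l=x]$ to $G\varphi_F$, and this term has $L^2(q)$ norm at most $\sqrt\kappa\,\rho^{l-L_1}\|F\|_2$. Thus $G\varphi_F$ converges in $L^2(q)$ as $L\to\infty$.

Choose a fixed $g\in\mathcal H_{\mathcal X}$ arbitrarily close to the limit. Since $\varepsilon\to0$, this makes $\limsup_T\mathcal E_T(F,g)$ arbitrarily small. The claim follows because $f_T$ minimizes $\mathcal E_T$. As $z$ was arbitrary, we conclude that

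$$
J_T\to J,\qquad\|F_T-F_z\|_*\to0,\qquad\tau_T\operatorname{Var}_q(G\varphi_{F_T}-g_T)\to0,\qquad\sup|F_T|=\tilde O(1). \tag{C4}
$$

In particular $\hat J\to J$, and the inverses exist with probability tending to one.

**The limit law.** For a fixed bounded local function $F$ of the observations, put

$$
W_T(F)=\mathbb G_TF-\frac{\sqrt T}n\sum_{i=1}^n(B^*F)(X_i,Y_i).
$$

By (C4), (B2) and the second bound in (B1),

$$
\limsup_T\mathbf E\big(\sqrt T\langle f_T,M_0\rangle-W_T(F)\big)^2\le(1+\kappa\tau)\|F_z-F\|_*^2. \tag{C5}
$$

By (B5), (B6) and (B8), the pair $(W_T(F),\Delta_T(u,h))$ is asymptotically normal. The limiting variance of $W_T(F)$ is $[F,(\mathrm{Id}+\tau BB^*)F]$. The limiting covariance is

$$
[F,u^\top\ell+\tau Bh]-\tau\langle B^*F,h\rangle_{L^2(\nu)}=[F,u^\top\ell].
$$

Let $F\to F_z$. This variance and covariance tend to $z^\top Jz$ and $z^\top Ju$. By (C2) and (C5), $\sqrt T(\hat\theta-\theta)$ and $\Delta_T(u,h)$ are jointly asymptotically normal. The former has covariance $J^{-1}$, and its covariance with the latter is $u$. Le Cam's third lemma now gives

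$$
\sqrt T(\hat\theta-\theta)-u\Rightarrow N(0,J^{-1})\quad\text{under }\mathbb P_{T,u,h}.\qquad∎
$$

## Appendix D. Proof of Theorem 4

The admissible triples $(\theta,f,g)$ form a closed subset $\mathcal P$ of $\mathbb R\times L^1(q_0)\times L^1(q_0)$. Here $\mu_\vartheta=N(\vartheta,1)$, and Assumption 1 holds throughout $\mathcal P$. Let $\mathcal U\subset\mathcal P$ be the set on which

$$
|\theta|<1,\qquad\min_{\vartheta\in\Theta}\frac{d}{d\vartheta}\int g\,d\mu_\vartheta>0.
$$

This set is nonempty and relatively open. Assumption 2 holds on it, by (B3) with $F=y_1$.

**From pointwise to locally uniform convergence.** For fixed $T$, the law of the data is continuous on $\mathcal P$ in total variation. Hence $e_T=\mathbb P(|\hat\theta_T-\theta|>\delta_T)$ is lower semicontinuous.

Suppose that the theorem fails. Then the closed sets $\{e_T\le1/3\text{ for all }T\ge T_0\}$, $T_0\in\mathbb N$, cover $\mathcal U$. By Baire's theorem, one of them contains a relatively open ball in $\mathcal U$. Choose $(\theta,f,g)$ in this ball, with $g$ Lipschitz and with $f$ and $g$ bounded away from the endpoints of their ranges.

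**Indistinguishable alternatives.** For small $\eta>0$, put

$$
\theta'=\theta+\eta^2,\qquad g_1(x)=g(x-\eta^2),\qquad a=(g-g_1)/\eta.
$$

Then $\sup|a|\le C\eta$. By translation in (11), the observation sequence has the same law under $(\theta',g_1)$ as under $(\theta,g)$.

Partition $\mathbb R$ into intervals of equal length, and let $\omega(x)$ be an independent fair sign on each interval. Define

$$
g_\omega=g_1+\eta\omega,\qquad f_\omega=\frac{f(1+a\omega)}{c_\omega},\qquad c_\omega=\int f(1+a\omega)\,dq_0.
$$

Fix $\eta$ so small that $(\theta',f_\omega,g_\omega)$ lies in the ball for every partition and every $\omega$. At each point,

$$
\mathbf E_\omega(1+a\omega)=1,\qquad\mathbf E_\omega[(1+a\omega)g_\omega]=g,\qquad\mathbf E_\omega g_\omega=g_1. \tag{D1}
$$

Fix $T\ge T_0$ with $2\delta_T<\eta^2$, and let the interval length tend to zero. Then $c_\omega\to1$ in probability, and $c_\omega$ stays bounded away from zero. For almost every configuration of example states and hidden states, the points eventually lie in distinct intervals, so their signs are independent.

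By (D1) and dominated convergence, the mixture over $\omega$ of the laws of the data converges in total variation. In the limit, the examples come from $(f,g)$ and the observations come independently from $(\theta',g_1)$. This is the law of the data under $(\theta,f,g)$.

Under that law, the events $\{|\hat\theta_T-\theta|>\delta_T\}$ and $\{|\hat\theta_T-\theta'|>\delta_T\}$ therefore both have probability at most $1/3$. Their union is the whole sample space, which is a contradiction. ∎

## References

An, Q., Kevrekidis, Y., Lu, F., and Maggioni, M. (2022). Unsupervised learning of observation functions in state-space models by nonparametric moment methods. arXiv:2207.05242.

Aushev, A., Tran, T., Pesonen, H., Howes, A., and Kaski, S. (2021). Likelihood-free inference in state-space models with unknown dynamics. arXiv:2111.01555.

Bickel, P. J., and Ritov, Y. (1996). Inference in hidden Markov models I: Local asymptotic normality in the stationary case. *Bernoulli*, 2.

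Bickel, P. J., Ritov, Y., and Rydén, T. (1998). Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. *Annals of Statistics*, 26.

Briol, F.-X., Barp, A., Duncan, A. B., and Girolami, M. (2019). Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944.

Carrasco, M., and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory*, 16.

Chen, X., Hong, H., and Tarozzi, A. (2008). Semiparametric efficiency in GMM models with auxiliary data. *Annals of Statistics*, 36.

Douc, R., Fort, G., Moulines, E., and Priouret, P. (2009). Forgetting the initial distribution for hidden Markov models. *Stochastic Processes and their Applications*, 119.

Douc, R., Moulines, E., and Rydén, T. (2004). Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. *Annals of Statistics*, 32.

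Duffie, D., and Singleton, K. J. (1993). Simulated moments estimation of Markov models of asset prices. *Econometrica*, 61.

Fuh, C.-D. (2006). Efficient likelihood estimation in state space models. *Annals of Statistics*, 34.

Fukumizu, K., Bach, F. R., and Jordan, M. I. (2009). Kernel dimension reduction in regression. *Annals of Statistics*, 37.

Gassiat, É., Le Corff, S., and Lehéricy, L. (2020). Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *Journal of Machine Learning Research*, 21.

Gassiat, É., Rousseau, J., and Vernet, E. (2018). Efficient semiparametric estimation and model selection for multidimensional mixtures. *Electronic Journal of Statistics*, 12.

Hall, P., and Titterington, D. M. (1984). Efficient nonparametric estimation of mixture proportions. *Journal of the Royal Statistical Society B*, 46.

Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables. *Theory of Probability and Its Applications*, 20.

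Jensen, J. L., and Petersen, N. V. (1999). Asymptotic normality of the maximum likelihood estimator in state space models. *Annals of Statistics*, 27.

Kanagawa, M., Nishiyama, Y., Gretton, A., and Fukumizu, K. (2016). Filtering with state-observation examples via kernel Monte Carlo filter. *Neural Computation*, 28. arXiv:1312.4664.

Koroljuk, V. S., and Borovskich, Yu. V. (1994). *Theory of U-Statistics*. Kluwer.

Kuntz, J., Crucinio, F. R., and Johansen, A. M. (2022). Product-form estimators: exploiting independence to scale up Monte Carlo. *Statistics and Computing*, 32.

Le Cam, L., and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Annals of Statistics*, 16.

Lee, S., Ma, Y., and Zhao, J. (2025). Doubly flexible estimation under label shift. *Journal of the American Statistical Association*, 120.

Mattila, R., Rojas, C. R., Krishnamurthy, V., and Wahlberg, B. (2017). Asymptotically efficient identification of known-sensor hidden Markov models. arXiv:1702.00155.

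Moss, D., and Rousseau, J. (2024). Efficient Bayesian estimation and use of cut posterior in semiparametric hidden Markov models. *Electronic Journal of Statistics*, 18.

Neal, R. M. (2003). Markov chain sampling for non-linear state space models using embedded hidden Markov models. Technical report, University of Toronto.

Oates, C. J., Girolami, M., and Chopin, N. (2017). Control functionals for Monte Carlo integration. *Journal of the Royal Statistical Society B*, 79.

Ritov, Y., and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Annals of Statistics*, 18.

Robins, J. M., and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16.

Sheffield, S. (2005). Random surfaces. *Astérisque*, 304.

van der Vaart, A. W., and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
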